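\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\beta}
\newcommand{\De}{\Delta}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\fF}{\mathcal F}
\newcommand{\gG}{\mathcal G}
\newcommand{\hH}{\mathcal H}
\newcommand{\jJ}{\mathcal J}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\pn}{\stackrel{\P}{\longrightarrow}}
\newcommand{\tols}{\stackrel{\mathcal L-(s)}{\longrightarrow}}

\begin{document}

\title{On the central limit theorem for the jump activity index under random sampling: a short proof}
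\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Theopold and Vetter for their estimator of the jump activity index of a pure-jump semimartingale observed at random times. It\^o's formula splits each of the two statistics behind the estimator into a compensated Poisson integral and a random centring term, up to negligible errors. The centring terms cancel exactly, so no rate of convergence is needed for the local scale estimators. As a by-product, most restrictions on the tuning parameters disappear.
\end{abstract}

\section{Introduction}

The jump activity index $\be$ of a semimartingale describes how fast its small jumps accumulate, and there are several ways to recover it from high-frequency data. \cite{AJ} compare the numbers of increments exceeding two different thresholds, and smoothed versions of these counts are studied in \cite{Jing} and \cite{Bull}. For pure-jump processes, \cite{Todorov} works with the empirical characteristic function of differenced increments, each divided by a local power variation. Characteristic functions are also the main tool of \cite{JT}, who allow for noisy observations.

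\cite{TV}, see also \cite{Theopold}, adapt Todorov's statistic to random observation times in the model
\begin{align}\label{model}
X_t=X_0+\int_0^t\alpha_s\,ds+\int_0^t\si_{s-}\,dL_s+Y_t,
\end{align}
where $L$ is close to a $\be$-stable process and $Y$ collects jumps of lower activity. They evaluate the empirical characteristic function at two arguments $u_n$ and $\rho u_n$ tending to zero, and their main result is a stable central limit theorem for the resulting estimator of $\be$. Their proof, the only one we know of, first establishes a joint central limit theorem for the two statistics around deterministic centring terms. This requires rates for the error of the local power variations and for the movement of the volatility and the sampling intensity within a window. The argument runs through seventeen lemmas, several of which are stated without proof.

We show that this intermediate step can be avoided. The local power variation is known before the increments it normalises begin, so it is simply part of a predictable integrand. Whatever this integrand is, the stable part of the compensator is homogeneous of degree $\be$ in it. If we centre at this random compensator, the centring therefore drops out of the estimator. Of the power variations we then need only consistency and a lower bound. What remains is a single compensated Poisson integral with uniformly small jumps, and the overlap between neighbouring summands needs no separate treatment. Apart from basic stochastic calculus, the tools are the strong law of large numbers and Azuma's inequality.

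Several ingredients have precedents. In effect we read the estimator as a ratio of smoothed jump counts. Replacing increments by jumps, and eliminating an unknown random scale through a ratio, are ideas from \cite{AJ}. The limiting variance appears in \cite{Bull} in the same integral form as below, and the scaling of the stable generator on rescaled test functions is used in \cite{Mies}. Our argument for stable convergence is a continuous-time version of the method of \cite{McLeish} and \citet[Chapter~3]{HH}; general results of this type can be found in \citet[Chapter~IX]{JS} and \cite{PT}.

Section~\ref{sec:setting} lists the assumptions, Section~\ref{sec:results} introduces the estimator and states the theorem, and Section~\ref{sec:proofs} contains the proof.

\section{Setting}\label{sec:setting}

We work under the assumptions of \cite{TV}. The processes in \eqref{model} are adapted on a filtered probability space $(\Omega,\fF,(\fF_t)_{t\ge0},\P)$. We fix an odd, bounded truncation function $\kappa$ with compact support and $\kappa(x)=x$ near zero.

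\begin{condition}\label{c1}
Let $\be\in(1,2)$, $\be'<1$ and $A,C,x_0>0$.
\begin{itemize}
\item[(a)] $L$ is an $(\fF_t)$-L\'evy process with triplet $(0,0,h(x)dx)$ relative to $\kappa$, where $h(x)=A|x|^{-1-\be}+\tilde h(x)$ and $|\tilde h(x)|\le C|x|^{-1-\be'}$ for $|x|\le x_0$.
\item[(b)] $Y$ has finite variation and is the sum of its jumps. Its jump measure has compensator $dt\,\nu^Y_t(dy)$, and $\int(|y|^{\be'}\wedge1)\,\nu^Y_t(dy)$ is locally bounded.
\end{itemize}
\end{condition}

The second condition covers $\alpha$, $\si$ and a process $\la$ which governs the sampling.

\begin{condition}\label{c2}
The processes $|\si_t|$, $|\si_{t-}|$, $\la_t$ and $\la_{t-}$ are strictly positive, and each $U\in\{\alpha,\si,\la\}$ is an It\^o semimartingale
\[
dU_t=b^U_tdt+\vartheta^U_t\cdot dW_t+\int_E\kappa(\delta^U(t,x))\,\underline{\tmu}(dt,dx)+\int_E\big(\delta^U-\kappa(\delta^U)\big)(t,x)\,\underline\mu(dt,dx).
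\]
Here $W$ is a multivariate Brownian motion, and $\underline\mu$ is a Poisson random measure with intensity $dt\,\pi(dx)$ and compensated version $\underline\tmu$. The process $b^U$ is locally bounded, $\vartheta^U$ is c\`adl\`ag and $\delta^U$ is predictable. Moreover, $|\delta^U(t,x)|\le d_l(x)$ for $t\le T_l$, with stopping times $T_l\uparrow\infty$ and deterministic functions $d_l$ such that $\int(d_l^{\,r}\wedge1)\,d\pi<\infty$ for some $r\in[0,2)$.
\end{condition}

\begin{condition}\label{c3}
$X$ is observed at the times $\tau^n_0=0$, $\tau^n_1=\De_n\phi^n_1$ and
\[
\tau^n_j=\tau^n_{j-1}+\De_n\phi^n_j\la_{\tau^n_{j-2}},\qquad j\ge2,
\]
where $\De_n\to0$. For each $n$ the variables $(\phi^n_j)_{j\ge1}$, defined on an extension of the space, are independent of $\fF$ and are independent copies of a variable $\phi>0$ with $\E[\phi]=1$ and $\E[\phi^q]<\infty$ for all $q>-2$.
\end{condition}

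Mutual independence of the $\phi^n_j$ is implicit in \cite{TV}, where it enters both the proofs and the constants in the limit. We write $N_n(1)$ for the number of $j\ge1$ with $\tau^n_j\le1$.

\section{Results}\label{sec:results}

Given $p>0$ and a window length $k_n$, define rescaled increments and local power variations by
\[
\widetilde{\De^n_jX}=\De_n\frac{X_{\tau^n_j}-X_{\tau^n_{j-1}}}{\tau^n_j-\tau^n_{j-1}},\qquad
\widetilde V^n_j(p)=\frac1{k_n}\sum_{l=j-k_n-1}^{j-2}\big|\widetilde{\De^n_lX}-\widetilde{\De^n_{l-1}X}\big|^p,
\]
and let
\[
\widetilde L^n(p,u)=\frac1{N_n(1)-k_n-2}\sum_{j=k_n+3}^{N_n(1)}\cos\bigg(u\,\frac{\widetilde{\De^n_jX}-\widetilde{\De^n_{j-1}X}}{\widetilde V^n_j(p)^{1/p}}\bigg).
\]
For $u_n>0$ and $v_n=\rho u_n$, with a fixed positive $\rho\ne1$, the estimator is
\[
\hat\be(p,u_n,v_n)=\frac{\log(1-\widetilde L^n(p,u_n))-\log(1-\widetilde L^n(p,v_n))}{\log(u_n/v_n)}.
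\]
It may be given any value when this expression is undefined.

To describe the limit, set $A_\be=A\int(1-\cos x)|x|^{-1-\be}dx$ and let $S$ have the characteristic function $z\mapsto\exp(-A_\be|z|^\be)$. With independent copies $\phi^{(1)},\phi^{(2)}$ of $\phi$, put
\[
\mu_{p,\be}=\E[|S|^p]^{\be/p},\quad
\kappa_{p,\be}=\E\Big[\big((\phi^{(1)})^{1-\be}+(\phi^{(2)})^{1-\be}\big)^{p/\be}\Big]^{\be/p},\quad
C_{p,\be}=\frac{A_\be}{\mu_{p,\be}\kappa_{p,\be}}.
\]

\begin{theorem}\label{main}
Assume Conditions \ref{c1}--\ref{c3} with $\be'<\be/2$. Let $0<p<\be$ and
\begin{align}\label{rates}
k_n\De_n\to0,\qquad \frac{k_n}{\log(1/\De_n)}\to\infty,\qquad \frac{u_n^\be}{\De_n}\to\infty,\qquad\frac{u_n^{3\be}}{\De_n}\to0.
\end{align}
Then $u_n^{\be/2}\sqrt{N_n(1)}\,(\hat\be(p,u_n,v_n)-\be)$ converges $\fF$-stably in law to a centred normal variable which is independent of $\fF$ and has variance
\[
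\frac{(\rho^\be+1)(4-2^\be)-2\big(2+2\rho^\be-(1+\rho)^\be-|1-\rho|^\be\big)}{\kappa_{\be,\be}\,\rho^\be\log(1/\rho)^2\,C_{p,\be}}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{main} contains the main result, Theorem 3.5, of \cite{TV}. There $k_n\sim C_1\De_n^{-\varpi}$ with $\varpi\in(0,1)$ and $u_n\sim C_2\De_n^\varrho$ with $1/(3\be)<\varrho<1/\be$, which implies \eqref{rates}. Their further restrictions
\[
\frac13\vee\frac1{8\varrho}<p<\frac\be2,\qquad\varpi\ge\frac23,\qquad\frac1\be<\frac\varpi p-\varrho,\qquad2\varpi-\varrho\be<1
\]
are inherited from their Theorem 3.3, the central limit theorem for $\widetilde L^n$ with deterministic centring. We neither use nor reprove that result.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Localisation and notation}

We mostly drop the index $n$ and write $\De,k,u,\tau_j$ and $N=N_n(1)$. The effective sample size is $m=u^\be/\De$, and the conditions on $u$ in \eqref{rates} read
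\begin{align}\label{m}
m\to\infty,\qquad mu^\be=o(\sqrt m).
\end{align}
We take $n$ so large that $\De\le u^\be\le1$. Constants $K$ may change from line to line, but depend neither on $n$ nor on a summation index.

For each $n$, the assertion involves only the joint law of $\fF$-measurable variables and $(\phi^n_j)_j$. We may therefore use one i.i.d.\ sequence $(\phi_j)$ for all $n$. We reveal it at time zero, that is, we work with the right-continuous filtration $(\gG_t)$ generated by $\fF_t\vee\si(\phi_1,\phi_2,\dots)$. By independence, martingales and compensators are unaffected. Each $\tau_j$ is a stopping time, and for $j\ge2$ it is $\gG_{\tau_{j-2}}$-measurable. Conditioning on $\gG_{\tau_j}$ is denoted by $\E_j$ and $\P_j$.

By the usual localisation \citep[Section 4.4.1]{JP} there are $(\fF_t)$-stopping times $T$, with $\P(T>1)$ arbitrarily close to one, such that on $[0,T)$:
\begin{itemize}
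\item $\alpha$, $\si$, $1/\si$, $\la$, $1/\la$, $\int(|y|^{\be'}\wedge1)\nu^Y_t(dy)$ and the jumps of $Y$ are bounded by $K$;
\item each of $\si,\la$ agrees with the sum of a Lipschitz process and a martingale whose predictable quadratic variation is Lipschitz, with Lipschitz constants $K$.
\end{itemize}
Freeze $\alpha,\si,\la$ at their left limits at $T$ (at the value one if $T=0$), stop $Y$ at $T$, and delete its jumps of modulus larger than $K$. This does not change the statistic on $\{T>1\}$, so we assume that the bounds in the first item hold at all times. Increasing $\be'$ if necessary, we also assume $0<\be'<\be/2$. Since $\tau_j-\tau_l\le K\De(\phi_{l+1}+\dots+\phi_j)$, the second item, Doob's inequality and boundedness give
\begin{align}\label{osc}
\E_l\Big[\sup_{\tau_l\le t\le\tau_j}\big(|\si_t-\si_{\tau_l}|+|\la_t-\la_{\tau_l}|\big)\Big]\le K\sqrt{\De(\phi_{l+1}+\dots+\phi_j)},\qquad0\le l<j.
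\end{align}

By the strong law of large numbers, almost surely $N$ is of exact order $1/\De$ and $\De\max_{j\le N+1}\phi_j\to0$. The mesh thus tends to zero, and almost surely
\begin{align}\label{N}
\De N\sim\De\sum_{j=2}^N\phi_j=\sum_{j=2}^N\frac{\tau_j-\tau_{j-1}}{\la_{\tau_{j-2}}}\longrightarrow\mathcal I:=\int_0^1\frac{ds}{\la_s}.
\end{align}
We fix deterministic integers $N^*\le K/\De$ with $\P(N<N^*)\to1$ and set $\jJ=\{k+4,\dots,N^*\}$.

Next we write the differenced increments as stochastic integrals. With $I_j=(\tau_{j-1},\tau_j]$, define for $j\ge3$
\[
w^j_s=\De^{1-1/\be}\bigg(\frac{\1_{I_j}(s)}{|I_j|}-\frac{\1_{I_{j-1}}(s)}{|I_{j-1}|}\bigg),\qquad
\xi_j(t)=\int_0^tw^j_s\,dX_s,\qquad\xi_j=\xi_j(\tau_j).
\]
For $j\ge k+4$, the $j$th summand of $\widetilde L^n(p,u)$ is then $\cos(u\xi_j/s_j)$, where
\[
s_j=\Big(\frac1k\sum_{l=j-k-1}^{j-2}|\xi_l|^p\Big)^{1/p}.
\]
Both $s_j$ and the whole path of $w^j$ are $\gG_{\tau_{j-2}}$-measurable. Let $\Phi_j=\sum_{l=j-2}^j(\phi_l+\phi_l^{1-\be})\ge1$. Then $\E[\Phi_j^2]\le K$, because $2-2\be>-2$, and
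\begin{align}\label{w}
\int_{\tau_{j-2}}^{\tau_j}|w^j_s|^q\,ds\le K\Phi_j\De^{1-q/\be},\qquad0\le q\le\be.
\end{align}
Finally, $\tilde h$ is integrable on $\{|x|>x_0\}$, so Condition \ref{c1} yields for all real $a$
\begin{equation}\label{levy}
\begin{gathered}
\int(|ax|\wedge1)|\tilde h(x)|\,dx+\int(|ay|\wedge1)\,\nu^Y_t(dy)\le K(1+|a|^{\be'}),\\
\int(|ax|^2\wedge1)h(x)\,dx\le K(1+|a|^\be).
\end{gathered}
\end{equation}

\subsection{Two auxiliary results}

All estimates on $X$ come from one application of It\^o's formula. Let $\tmu$ be the compensated jump measure of $L$, and let $b_s=\alpha_s-\si_s\int\kappa(x)\tilde h(x)dx$, a bounded process.

\begin{lemma}\label{ito}
Let $j\ge3$, let $a$ be bounded and $\gG_{\tau_{j-2}}$-measurable, and put $H=aw^j$ and $Z_t=a\xi_j(t)$. Then
\begin{equation}\label{itoeq}
\begin{split}
e^{\ii Z_t}=1&+\int_0^t\!\!\int e^{\ii Z_{s-}}\big(e^{\ii H_s\si_{s-}x}-1\big)\,\tmu(ds,dx)\\
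&+\int_0^te^{\ii Z_s}\big(\ii b_sH_s-A_\be|\si_sH_s|^\be\big)ds+R_t.
\end{split}
\end{equation}
The first integral is a square-integrable martingale, and, with $K$ independent of $a$,
\begin{align}\label{R}
\E_{j-2}\Big[\int_0^\infty|dR_s|\Big]\le K\int_{\tau_{j-2}}^{\tau_j}(1+|H_s|^{\be'})\,ds.
\end{align}
Moreover, for all $x>0$ and $t\in[0,\infty]$,
\begin{align}\label{tail}
\P_{j-2}(|\xi_j(t)|>x)\le K\Phi_j(x^{-\be}+\De).
\end{align}
\end{lemma}

\begin{proof}
The L\'evy exponent of $L$ at $z$ is $-A_\be|z|^\be-\ii z\int\kappa\tilde h\,dx+\int(e^{\ii zx}-1)\tilde h(x)dx$. Apply It\^o's formula to $\exp(\ii\int H\,d(X-Y))$, and then the product rule with the finite variation factor $\exp(\ii\int H\,dY)$. This gives \eqref{itoeq} with
\[
R_t=\int_0^te^{\ii Z_s}\int\big(e^{\ii H_s\si_sx}-1\big)\tilde h(x)\,dx\,ds+\sum_{s\le t}e^{\ii Z_s}\big(1-e^{-\ii H_s(Y_s-Y_{s-})}\big).
\]
Square integrability and \eqref{R} follow from \eqref{w} and \eqref{levy}. For constant $a$ we deduce
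\[
\E_{j-2}[1-\cos(a\xi_j(t))]\le K\int_{\tau_{j-2}}^{\tau_j}(1+|H_s|^\be)\,ds\le K\Phi_j(\De+|a|^\be).
\]
The elementary inequality $\1_{\{|y|>x\}}\le x\int_0^{2/x}(1-\cos ay)\,da$ now gives \eqref{tail}.
\end{proof}

The second lemma contains all we need to know about the local scale estimators. Set $\gamma_t=|\si_t|\la_t^{1/\be-1}$ and $c=(\mu_{p,\be}\kappa_{p,\be})^{1/\be}$.

\begin{lemma}\label{scale}
\begin{itemize}
\item[(a)] There is a constant $c_0>0$ with $\P(\min_{j\in\jJ}s_j\ge c_0)\to1$.
\item[(b)] For every $\eps>0$ we have $\max_{j\in\jJ}\P(|s_j-c\gamma_{\tau_j}|>\eps)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eta_l=\xi_l/\gamma_{\tau_{l-3}}$ for $l\ge3$. We compare these variables with $\zeta=(\phi_1^{1-\be}+\phi_2^{1-\be})^{1/\be}S$, where $S$ is independent of $(\phi_1,\phi_2)$. Note that $\E[|\zeta|^p]=c^p$.

\emph{Step 1: conditional laws.} Fix $z\in\R$ and use Lemma \ref{ito} with index $l$ and $a=z/\gamma_{\tau_{l-3}}$. The function $B_t=A_\be|\si_{\tau_{l-2}}|^\be\int_t^\infty|H_s|^\be ds$ is known at time $\tau_{l-2}$. The product rule for $e^{\ii Z_t}e^{-B_t}$ on $[\tau_{l-2},\tau_l]$ therefore yields
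\[
\big|\E_{l-2}[e^{\ii z\eta_l}]-e^{-B_{\tau_{l-2}}}\big|\le K\,\E_{l-2}\Big[\int_{\tau_{l-2}}^{\tau_l}\big(1+|H_s|+|H_s|^\be|\si_s-\si_{\tau_{l-2}}|\big)ds\Big],
\]
where
\[
B_{\tau_{l-2}}=A_\be|z|^\be\,\frac{|\si_{\tau_{l-2}}|^\be}{\gamma_{\tau_{l-3}}^\be}\Big((\phi_l\la_{\tau_{l-2}})^{1-\be}+(\phi_{l-1}\la_{\tau_{l-3}})^{1-\be}\Big).
\]
Bound the integral by \eqref{osc} and \eqref{w}, and use \eqref{osc} again to replace $\si_{\tau_{l-2}},\la_{\tau_{l-2}}$ by $\si_{\tau_{l-3}},\la_{\tau_{l-3}}$ in the last display. As $\De^{1/2}\le\De^{1-1/\be}$, we get
\[
\Big|\E_{l-3}[e^{\ii z\eta_l}]-\exp\big(-A_\be|z|^\be(\phi_l^{1-\be}+\phi_{l-1}^{1-\be})\big)\Big|\le K(1+|z|^\be)\Phi_l^2\De^{1-1/\be}.
\]
Let $\hH_l=\si(\eta_3,\dots,\eta_l)$, which is trivial for $l<3$. Then $\hH_{l-3}$ is contained in $\gG_{\tau_{l-3}}$ and independent of $(\phi_{l-2},\phi_{l-1},\phi_l)$. Hence
\begin{align}\label{cf}
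\big|\E[e^{\ii z\eta_l}\mid\hH_{l-3}]-\E[e^{\ii z\zeta}]\big|\le K(1+|z|^\be)\De^{1-1/\be}.
\end{align}

\emph{Step 2: truncated powers.} Let $F(x)=|x|^p\wedge D$ with $D\ge1$. The function $D-F$ is continuous with compact support, so it is a uniform limit of Fourier transforms of Schwartz functions. By \eqref{cf}, $\E[F(\eta_l)\mid\hH_{l-3}]\to\E[F(\zeta)]$ in $L^\infty$, uniformly in $l$.

Along each residue class modulo $3$, the variables $F(\eta_l)-\E[F(\eta_l)\mid\hH_{l-3}]$ are martingale differences bounded by $D$. By the inequality of \cite{Azuma}, a sum of at most $k$ such differences exceeds $\eps k$ in modulus with probability at most $2\exp(-\eps^2k/(2D^2))$. This is $o(\De)$ by \eqref{rates}, and a union bound gives
\begin{align}\label{unif}
\max_{j\in\jJ}\bigg|\frac1k\sum_{l=j-k-1}^{j-2}F(\eta_l)-\E[F(\zeta)]\bigg|\pn0.
\end{align}
Since $\gamma$ is bounded away from zero and $\E[F(\zeta)]>0$, part (a) follows.

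\emph{Step 3: removing the truncation.} By \eqref{tail}, $\P(|\eta_l|>x)\le Kx^{-\be}$ for $x\le\De^{-1/\be}$. A given window thus contains an $l$ with $|\eta_l|>\De^{-1/\be}$ with probability at most $Kk\De\to0$, and
\[
\E\big[(|\eta_l|^p-F(\eta_l))\1_{\{|\eta_l|\le\De^{-1/\be}\}}\big]\le K\int_D^\infty x^{-\be/p}dx\le KD^{1-\be/p}.
\]
Use \eqref{unif} and let first $n$ and then $D$ tend to infinity. It follows that $U_j=k^{-1}\sum_{l=j-k-1}^{j-2}|\eta_l|^p$ satisfies $\max_{j\in\jJ}\P(|U_j-c^p|>\eps)\to0$. Now $s_j^p$ equals $U_j$ times a weighted mean of values of $\gamma^p$ on $[\tau_{j-k-4},\tau_j]$. By \eqref{osc}, the expected oscillation of $\gamma$ on this interval is at most $K\sqrt{k\De}$. This proves (b).
\end{proof}

\subsection{The decomposition and its residual terms}

Let $a_j=\1_{\{\tau_j\le1\}}/(s_j\vee c_0)$ for $j\in\jJ$, and $a_j=0$ otherwise. These variables are uniformly bounded and $\gG_{\tau_{j-2}}$-measurable, so Lemma \ref{ito} applies to
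\[
H^j=ua_jw^j,\qquad Z^j_t=ua_j\xi_j(t).
\]
All $H^j$ vanish after time $1$, and on $I_j$ only $H^j$ and $H^{j+1}$ can be non-zero. Put
\[
\Lambda=A_\be\sum_{j\in\jJ}\int_0^1|\si_sH^j_s|^\be ds,\qquad
M(g)=\int_0^1\!\!\int\sum_{j\in\jJ}g(H^j_s\si_{s-}x)\,\tmu(ds,dx),
\]
and write $f_r(x)=1-\cos(rx)$. The point of the next lemma is that the same $\Lambda$ occurs for every $r$.

\begin{lemma}\label{decomp}
For each fixed $r>0$,
\[
T(r):=(N-k-2)\big(1-\widetilde L^n(p,ru)\big)=r^\be\Lambda+M(f_r)+o_\P(\sqrt m).
\]
\end{lemma}

\begin{proof}
Replacing $u$ by $ru$ preserves \eqref{m} and turns $\Lambda$ and $M(f_1)$ into $r^\be\Lambda$ and $M(f_r)$. So let $r=1$ and $f=f_1$. By Lemma \ref{scale}(a), with probability tending to one, $T(1)$ differs from $\sum_{j\in\jJ}f(Z^j_1)$ only by the summand with index $k+3$, which is at most $2$. We have
\[
f(z+y)-f(z)=f(y)+\chi(z,y),\qquad\chi(z,y)=\sin z\sin y-f(z)f(y),
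\]
and $|\chi(z,y)|\le K(|z|\wedge1)(|y|\wedge1)$. Taking real parts in \eqref{itoeq}, with remainders $R^j$, and summing over $j\in\jJ$ gives
\[
\sum_jf(Z^j_1)=\Lambda+M(f)+E_1+E_2+E_3+E_4,
\]
where
\begin{align*}
E_1&=-A_\be\sum_j\int_0^1|\si_sH^j_s|^\be f(Z^j_s)\,ds,&
E_2&=\int_0^1\!\!\int\sum_j\chi(Z^j_{s-},H^j_s\si_{s-}x)\,\tmu(ds,dx),\\
E_3&=\sum_j\int_0^1b_sH^j_s\sin(Z^j_s)\,ds,&
E_4&=-\sum_j\operatorname{Re}R^j_1.
\end{align*}
By \eqref{tail} and $\De\le u^\be$ we have $\P_{j-2}(|Z^j_s|>x)\le K\Phi_j(u/x)^\be$ for $x\le1$. Since $1<\be<2$, integration yields
\[
\E_{j-2}[|Z^j_s|^2\wedge1]\le K\Phi_ju^\be,\qquad\E_{j-2}[|Z^j_s|\wedge1]\le K\Phi_ju.
\]
We condition the $j$th summand on $\gG_{\tau_{j-2}}$ and use \eqref{w}--\eqref{R}, $\E[\Phi_j^2]\le K$ and $|\jJ|\le K/\De$. For $E_2$ we also use the It\^o isometry and the fact that at most two summands are non-zero at any time. The result is
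\begin{align*}
\E|E_1|+\E[E_2^2]&\le K\sum_j\E\Big[\int_{\tau_{j-2}}^{\tau_j}(1+|H^j_s|^\be)(|Z^j_s|^2\wedge1)\,ds\Big]\le K\De^{-1}u^{2\be}=Kmu^\be,\\
\E|E_3|&\le K\De^{-1}\cdot u\De^{1-1/\be}\cdot u=K(mu^\be)^{1/\be},
\end{align*}
and
\begin{align}\label{E4}
\E|E_4|\le K\sum_j\E\Big[\int_{\tau_{j-2}}^{\tau_j}(1+|H^j_s|^{\be'})\,ds\Big]\le K(1+m^{\be'/\be}).
\end{align}
By \eqref{m}, $\be>1$ and $\be'<\be/2$, all four terms are $o_\P(\sqrt m)$.
\end{proof}

\subsection{The leading terms}

One law of large numbers handles both $\Lambda$ and the variance of $M(g)$. Set $\Gamma=C_{p,\be}\kappa_{\be,\be}\mathcal I$, which is bounded and bounded away from zero.

\begin{lemma}\label{lln}
If $Q:[0,\infty)^2\to\R$ is continuous and homogeneous of degree $\be$, then
\[
\frac1m\sum_{j\ge3}\int_{I_j}Q\big(|\si_sH^j_s|,|\si_sH^{j+1}_s|\big)\,ds\pn\frac{Q(1,1)}{2A_\be}\,\Gamma.
\]
In particular, $\Lambda/m\pn\Gamma$.
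\end{lemma}

\begin{proof}
By homogeneity the left-hand side equals $\De\sum_j\phi_j^{1-\be}q_j$, where
\[
q_j=Q(a_j,a_{j+1})\,\la_{\tau_{j-2}}^{1-\be}\,\frac1{|I_j|}\int_{I_j}|\si_s|^\be ds.
\]
The $q_j$ are uniformly bounded and vanish for $j>N$. Put $q=Q(1,1)c^{-\be}$. Since $\gamma^\be=|\si|^\be\la^{1-\be}$, Lemma \ref{scale} and \eqref{osc} show that
\[
\max_{k+4\le j<N^*}\E\big[(q_j-q)^2\1_{\{j<N\}}\big]\to0.
\]
By the Cauchy--Schwarz inequality we may therefore replace $q_j$ by $q$ for $k+4\le j<N$. By the strong law, the indices $j\le k+3$ and $j=N$ are negligible, and together with \eqref{N} it gives
\[
q\,\De\sum_{j\le N}\phi_j^{1-\be}\longrightarrow q\,\mathcal I\,\E[\phi^{1-\be}].
\]
This is the stated limit, because $\E[\phi^{1-\be}]=\kappa_{\be,\be}/2$ and $c^{-\be}=C_{p,\be}/A_\be$. For the last claim take $Q(y,y')=A_\be(y^\be+y'^\be)$.
\end{proof}

\begin{lemma}\label{clt}
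Let $g$ be even and continuous with $|g(x)|\le K(|x|\wedge1)$. Then
\[
\frac{M(g)}{\sqrt m}\tols\sqrt{\Gamma\,\Sigma(g)}\;\mathcal N,\qquad\Sigma(g)=\frac{2A}{A_\be}\int\frac{g(x)^2}{|x|^{1+\be}}\,dx,
\]
where $\mathcal N$ is standard normal and independent of $\fF$.
\end{lemma}

\begin{proof}
Put $G_n(s,x)=m^{-1/2}\sum_jg(H^j_s\si_{s-}x)$ and $M^n_t=\int_0^t\!\int G_n\,d\tmu$, so that $|G_n|\le Km^{-1/2}$. In $\langle M^n\rangle_1=\int_0^1\!\int G_n^2h\,dx\,ds$, the contribution of $\tilde h$ tends to zero in $L^1$ by \eqref{levy} and the second inequality in \eqref{E4}. The remaining part is covered by Lemma \ref{lln} with
\[
Q(y,y')=A\int\big(g(yx)+g(y'x)\big)^2|x|^{-1-\be}dx.
\]
Hence $\langle M^n\rangle_1\pn\Gamma\Sigma(g)$. The limit is bounded and $\langle M^n\rangle$ is continuous, so after stopping we may assume $\langle M^n\rangle_1\le K$.

Fix $z\in\R$ and let $\Theta^n_t=\int_0^t\!\int(e^{\ii zG_n}-1-\ii zG_n)h\,dx\,ds$. By Taylor's formula, $\Theta^n$ is uniformly bounded and $\Theta^n_1\pn-z^2\Gamma\Sigma(g)/2$. By It\^o's formula, the bounded process $\mathcal E^n=\exp(\ii zM^n-\Theta^n)$ satisfies
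\[
\mathcal E^n_1=1+\int_0^1\!\!\int\mathcal E^n_{s-}\big(e^{\ii zG_n(s,x)}-1\big)\,\tmu(ds,dx).
\]
The integrands are at most $K|G_n|$ in modulus. They are thus bounded in the predictable $L^2$ space of the measure $\P\otimes ds\otimes h(x)dx$, and they tend to zero uniformly. Testing against the dense subspace $L^1\cap L^2$ shows that they tend to zero weakly. The stochastic integral is a linear isometry which does not depend on $n$, so $\mathcal E^n_1\to1$ weakly in $L^2(\P)$. For every bounded random variable $\Xi$ we conclude that
\[
\E\big[\Xi e^{\ii zM^n_1}\big]=\E\big[\Xi e^{-z^2\Gamma\Sigma(g)/2}\mathcal E^n_1\big]+o(1)\longrightarrow\E\big[\Xi e^{-z^2\Gamma\Sigma(g)/2}\big].
\]
This is the asserted stable convergence.
\end{proof}

\subsection{Proof of the main theorem}

Let $g=f_1-\rho^{-\be}f_\rho$. By Lemma \ref{decomp}, the centring $\Lambda$ cancels in
\[
T(1)-\rho^{-\be}T(\rho)=M(g)+o_\P(\sqrt m).
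\]
Lemmas \ref{decomp}--\ref{clt} also give $\rho^{-\be}T(\rho)/m\pn\Gamma$ and $M(g)=O_\P(\sqrt m)$. Therefore
\[
\log(1/\rho)\big(\hat\be(p,u_n,v_n)-\be\big)=\log\bigg(1+\frac{T(1)-\rho^{-\be}T(\rho)}{\rho^{-\be}T(\rho)}\bigg)=\frac{M(g)}{m\Gamma}+o_\P(m^{-1/2}).
\]
Multiply by $u^{\be/2}\sqrt N=\sqrt m\sqrt{\De N}$. From \eqref{N}, Lemma \ref{clt} and $\Gamma=C_{p,\be}\kappa_{\be,\be}\mathcal I$ we obtain
\[
u^{\be/2}\sqrt N\big(\hat\be(p,u_n,v_n)-\be\big)\tols\frac1{\log(1/\rho)}\sqrt{\frac{\Sigma(g)}{C_{p,\be}\kappa_{\be,\be}}}\;\mathcal N.
\]
It remains to compute $\Sigma(g)$. The identities $f_rf_t=f_r+f_t-\frac12f_{r+t}-\frac12f_{r-t}$ and $A\int f_r(x)|x|^{-1-\be}dx=A_\be|r|^\be$ give, for $r,t>0$,
\[
\frac{2A}{A_\be}\int\frac{f_r(x)f_t(x)}{|x|^{1+\be}}\,dx=2r^\be+2t^\be-(r+t)^\be-|r-t|^\be.
\]
Expanding $g^2$, we find
\[
\Sigma(g)=\rho^{-\be}\Big((\rho^\be+1)(4-2^\be)-2\big(2+2\rho^\be-(1+\rho)^\be-|1-\rho|^\be\big)\Big),
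\]
which yields the variance in Theorem \ref{main}. \qed

\end{document}
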